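\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathrsfs}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Proof}{\noindent {\bf Proof: }\ }
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\scrk}{\mathscr{K}}
\newcommand{\smax}{\sigma_{\max}}

\title{Strong consistency of MLE for location-scale mixtures
with exponentially small scale ratios
when the number of components grows with the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a mixture of a fixed and known number of location-scale densities, Tanaka proved that
the maximum likelihood estimator (MLE) is strongly consistent under the lower bound
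$b_n=\exp(-n^d)$, $0<d<1$, on the ratios of the scales.
We let the number $M_n$ of fitted components grow with the sample size $n$.
We prove that the fitted density is strongly consistent in $L^1$ whenever
$b_n\to0$, $\log(1/b_n)=o(n)$ and $M_n=o(n)$.
No condition links the two sequences, although the maximized mean log likelihood may diverge.
For normal mixtures with $M_n\to\infty$, neither growth condition can be relaxed.
The parameters have a different threshold.
For normal mixtures with $M_n=\lceil n^a\rceil$ and $b_n=\exp(-n^d)$,
the density is consistent if and only if $a<1$,
and the mixing distribution is consistent if and only if $a\le d$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A location-scale mixture with $M$ components has the density
\[
 f_\theta(x)\equiv\sum_{m=1}^{M}\alpha_m f_m(x;\mu_m,\sigma_m),
 \qquad
 f_m(x;\mu,\sigma)\equiv\frac1\sigma\,\varphi_m\Bigl(\frac{x-\mu}{\sigma}\Bigr).
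\]
The parameter $\theta$ collects the weights $\alpha_m\ge0$, whose sum is one,
the locations $\mu_m\in\real$ and the scales $\sigma_m>0$.
The kernels $\varphi_m$ are known densities and need not be equal to each other.

The likelihood of this model is unbounded, because one component can shrink onto one observation.
For normal mixtures, \citet{H1985} removed this degeneracy by the constraint
$\min_{m,m'}\sigma_m/\sigma_{m'}\ge b$ and proved strong consistency when the true parameter satisfies it.
He asked whether $b=b_n$ may tend to zero with the sample size $n$.
\citet{TCZ2006} showed that $\log(1/b_n)$ may be of order $(\log n)^2$ for normal mixtures.
Building on \citet{TT2006}, \citet{T2006} obtained $b_n=\exp(-n^d)$, $0<d<1$,
for all sufficiently regular kernels with tails $O(|x|^{-\beta})$, $\beta>2$,
and \citet{T2009} extended this to penalties on the ratios.
In Tanaka's theorems the number of components is known, and \citet{T2006} leaves the other case open.
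The related results of \citet{CTZ2008} and \citet{C2017} on penalized likelihood,
of \citet{LLLP2019} on a common scale and of \citet{CH2023} on eigenvalue ratios
also keep the number of fitted components fixed.

If no bound on the true number of components is available, or if the true density is not a finite mixture,
one has to let $M=M_n$ grow.
This is the method of sieves of \citet{GH1982}, studied for normal mixtures by \citet{GW2000} and \citet{GV2001}.
The entropy arguments of that theory, like the argument of \citet{W1949},
show that densities far from the true density have a smaller likelihood than the true density or a good approximation of it.
Under Hathaway's constraint each component can add about $\log(1/b_n)$ to the log likelihood,
so that this approach leads to a restriction on the product $M_n\log(1/b_n)$.
For instance, let $M_n=\lceil n^a\rceil$ and $b_n=\exp(-n^d)$ with $a,d<1$ and $a+d>1$.
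Then any fixed normal mixture, however wrong, has a mean log likelihood tending to $+\infty$
once the spare components are placed on observations.

In this paper we show that consistency nevertheless requires no restriction on the product.
The fitted density is strongly consistent if $M_n=o(n)$ and $\log(1/b_n)=o(n)$ hold separately.
The kernels need only $\beta>1$, and the true density need not be a finite mixture.
The reason is that a component placed on one observation needs only the weight $1/n$,
and the likelihood gained from such components is available to good and bad fits alike.
To make this precise we determine the maximum of the log likelihood up to $o(n)$,
although the maximum itself can be almost of order $n^2$.
We then show that the mixing distribution is strongly consistent if $M_n=O(\log(1/b_n))$,
under mild further conditions.
For larger $M_n$, all the fitted scales can tend to zero while the fitted density still converges.
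In this situation consistency of the parameters is restored by \emph{weakening} the constraint.

Section~\ref{sec:notation} gives the notation, the assumptions and Tanaka's theorem.
The results are stated in section~\ref{sec:main} and proved in section~\ref{sec:proof}.
Section~\ref{sec:conclusion} describes what remains open.

\section{Notation and definitions}
\label{sec:notation}

\subsection{Notation}

The kernels $\varphi_1,\varphi_2,\dots$ form a fixed sequence taken from a finite set $\Phi$ of densities on $\real$.
Let $\Theta^M$ be the parameter space for the first $M$ components. For $0<b<1$ let
\[
 \Theta^M_b\equiv\{\theta\in\Theta^M\mid \min_{m}\sigma_m\ge b\,\smax\},
 \qquad \smax\equiv\max_m\sigma_m .
\]
Since weights may vanish, the corresponding sets of densities increase with $M$.
Given sequences $M_n$ and $b_n$, we write
\[
 \Theta_n\equiv\Theta^{M_n}_{b_n},\qquad L_n\equiv\log(1/b_n).
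\]

The observations $x_1,x_2,\dots$ are independent with density $f_0$.
Their distribution, the expectation under it and the empirical distribution are denoted by $P_0$, $E_0$ and $P_n$. Put
\[
 \ell_n(\theta)\equiv\sum_{i=1}^n\log f_\theta(x_i),\qquad
 \ell_n^0\equiv\sum_{i=1}^n\log f_0(x_i),\qquad
 \ell_n^*\equiv\sup_{\theta\in\Theta_n}\ell_n(\theta).
\]
For discontinuous kernels a finite supremum need not be attained.
We therefore say that the MLE exists if $\ell_n^*<\infty$,
and we let $\hat\theta_n$ be any point of $\Theta_n$ with $\ell_n(\hat\theta_n)\ge\ell_n^*-1$.
Our results hold for every such choice, and in particular for exact maximizers.
Finally, $\log_+y\equiv\max\{\log y,0\}$, $\|\cdot\|_1$ is the $L^1$ norm, and
\[
 D(p)\equiv E_0[\log(f_0/p)],\qquad D_K\equiv\inf_{\theta\in\Theta^K}D(f_\theta).
\]

\subsection{Identifiability and strong consistency of estimators}

Different parameters can give the same density, and the dimension of $\Theta_n$ changes with $n$.
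We therefore represent $\theta$ by its mixing distribution $Q(\theta)$,
which puts the mass $\alpha_m$ at the point $(\varphi_m,\mu_m,\sigma_m)$ of $\Phi\times\real\times(0,\infty)$.
Let $\mathcal Q_0$ be the set of finitely supported probability measures on this space
whose mixture density equals $f_0$ almost everywhere.
The second part of the following definition adapts that of \citet{R1981}.

\begin{definition}
 The MLE is strongly consistent for the density if, with probability one,
 it exists for all large $n$ and $\|f_{\hat\theta_n}-f_0\|_1\to0$.
 It is strongly consistent for the mixing distribution if, with probability one, it exists for all large $n$ and
 every subsequence of $Q(\hat\theta_n)$ has a further subsequence converging weakly to an element of $\mathcal Q_0$.
\end{definition}

Finite normal mixtures are identifiable \citep{Te1963}.
For them the second property means that $Q(\hat\theta_n)$ converges weakly to the true mixing distribution.

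\subsection{Preliminaries}

We use the following conditions.

\begin{assumption}
 \label{a:kernel}
 Each $\varphi\in\Phi$ is continuous almost everywhere. There are $v>0$ and $\beta>1$ such that
 $\varphi(z)\le g(z)\equiv v(1+|z|)^{-\beta}$ for all $z$ and all $\varphi\in\Phi$.
\end{assumption}

\begin{assumption}
 \label{a:true}
 $u_0\equiv\sup_xf_0(x)<\infty$ and $E_0[\log(1+|x|)]<\infty$.
\end{assumption}

\begin{assumption}
 \label{a:approx}
 $D_{M_n}\to0$.
\end{assumption}

If $f_0=f_{\theta_0}$ with $\theta_0\in\Theta^{M_0}$ and $M_n\ge M_0$ for large $n$,
then assumption~\ref{a:kernel} implies the other two.
For the normal kernel $\phi$ and $M_n\to\infty$, all three hold for every bounded $f_0$ with finite variance.
Indeed, take finite normal mixtures $p_j\to f_0$ almost everywhere.
Since $\log\phi$ is $P_0$-integrable, Fatou's lemma gives
$\limsup_jD((1-\eta)p_j+\eta\phi)\le-\log(1-\eta)$ for every $\eta\in(0,1)$.

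The theorem that we improve reads as follows in our notation.

\begin{thm}{\rm(\citet{T2006,T2009})}
 \label{thm:tanaka}
 Let $M_n=M$ be fixed and let $f_0=f_{\theta_0}$, $\theta_0\in\Theta^M$,
 where $f_0$ cannot be represented by $M-1$ of the components.
 Suppose that assumption~\ref{a:kernel} holds with $\beta>2$,
 together with Wald's measurability and integrability conditions.
 If $b_n=b_0\exp(-n^d)$ with $b_0>0$ and $0<d<1$, then the maximizer $\hat\theta_n$ of $\ell_n$ over $\Theta_n$ satisfies
 \[
  \prob\Bigl(\lim_{n\to\infty}\dist\bigl(\Theta(\hat\theta_n),\Theta(\theta_0)\bigr)=0\Bigr)=1,
 \]
 where $\Theta(\theta)\equiv\{\theta'\in\Theta^M\mid f_{\theta'}=f_\theta\ a.e.\}$ and $\dist$ is the Euclidean distance between sets.
\end{thm}

Tanaka states his continuity condition for $\theta\mapsto f_\theta(x)$.
Taking $\alpha_m=1$ and varying $\mu_m$ shows that it amounts to the almost everywhere continuity of the kernels.
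We do not use theorem~\ref{thm:tanaka} in our proofs.

\section{Main results}
\label{sec:main}

Our main theorem is the following.

\begin{thm}
 \label{thm:main}
 Suppose that assumptions~\ref{a:kernel}--\ref{a:approx} hold, that $b_n\to0$, and that
 \begin{equation}
  M_n=o(n),\qquad L_n=o(n).
  \label{eq:growth}
 \end{equation}
 Then the MLE is strongly consistent for the density. Moreover, with probability one,
 \begin{equation}
  \ell_n^*=\ell_n^0+M_n(L_n-\log L_n)+o(n).
  \label{eq:value}
 \end{equation}
\end{thm}

The exceptional null set depends only on $f_0$ and the kernels.
Hence $M_n$ and $b_n$ may be chosen from the data by any rule for which the hypotheses hold almost surely.
For constant $M_n$, lemma~\ref{lem:L1} below turns convergence of the density into convergence of the parameters,
so that theorem~\ref{thm:main} contains theorem~\ref{thm:tanaka}.
The next theorem shows that both conditions in (\ref{eq:growth}) are needed.

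\begin{thm}
 \label{thm:converse}
 Suppose that assumptions~\ref{a:kernel}--\ref{a:approx} hold and that $b_n\to0$.
 In each of the following cases, the event that the MLE exists for all large $n$ and
 $\|f_{\hat\theta_n}-f_0\|_1\to0$ has probability zero.
 \begin{enumerate}
  \item[(i)] $\limsup M_n/n>0$.
  \item[(ii)] $M_n=o(n)$, $\limsup L_n/n>D_1$, and $\mathcal Q_0$ contains no point mass.
 \end{enumerate}
\end{thm}

For the mixing distribution the two sequences do interact, through their ratio.

\begin{thm}
 \label{thm:param}
 Suppose that assumption~\ref{a:kernel} holds and that the kernels have bounded variation.
 Let $f_0=f_{\theta_0}$ with $\theta_0\in\Theta^{M_0}$ and $M_n\ge M_0$ for large $n$.
 Assume (\ref{eq:growth}) and $L_n/\log n\to\infty$.
 \begin{enumerate}
  \item[(i)] If $M_n=O(L_n)$, then the MLE is strongly consistent for the mixing distribution.
  \item[(ii)] If $M_n=o(L_n)$ and no element of $\mathcal Q_0$ has fewer than $M_0$ atoms, then almost surely
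   exactly $M_0$ fitted scales are at least $1/n$, for all large $n$.
  \item[(iii)] If all kernels are $1_{[0,1]}$ and $M_n/L_n\to\infty$, then almost surely
   $\max_m\hat\sigma_m=O(L_n/M_n)\to0$.
  \item[(iv)] If all kernels are standard normal and $M_n/(L_n\log n)\to\infty$, then almost surely
   $\max_m\hat\sigma_m=O(L_n\log n/M_n)\to0$.
 \end{enumerate}
\end{thm}

In (iii) and (iv) the fitted mixing distribution leaves every compact set, and so it is inconsistent.
These statements also hold along subsequences.
Thus the condition $M_n=O(L_n)$ in (i) is necessary and sufficient for the uniform kernel.
For the normal kernel we obtain the following.

\begin{cor}
 \label{cor:normal}
 Let all kernels be standard normal, $M_n\to\infty$ and $b_n\to0$.
 \begin{enumerate}
  \item[(i)] The MLE is strongly consistent for the density at every bounded $f_0$ with finite variance
   if and only if (\ref{eq:growth}) holds.
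  \item[(ii)] Let $f_0$ be a finite normal mixture, $M_n=\lceil n^a\rceil$ with $a>0$, and $b_n=b_0\exp(-n^d)$ with $0<d<1$.
   The MLE is strongly consistent for the density if and only if $a<1$,
   and for the mixing distribution if and only if $a\le d$.
 \end{enumerate}
\end{cor}

\section{Proofs}
\label{sec:proof}

Subsection~\ref{sec:reduction} reduces theorem~\ref{thm:main} to an upper and a lower bound for the likelihood,
which are proved in subsections~\ref{sec:upper} and \ref{sec:lower}.
Subsection~\ref{sec:L1} collects consequences of convergence in $L^1$.
The remaining subsections prove the other results.

We usually write $M,b,L$ for $M_n,b_n,L_n$.
The letter $C$ denotes constants that depend only on $f_0$ and the kernels (and on $\theta_0$, when it is given).
Probability enters only through lemmas~\ref{lem:sample} and \ref{lem:sample2}.
We fix a sample path with the properties stated there.
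All other arguments are deterministic and remain valid along any subsequence of $n$.
Inequalities are asserted for sufficiently large $n$, where the threshold does not depend on $\theta$.

\subsection{Reduction to two bounds}
\label{sec:reduction}

Put $G_n\equiv M(L-\log L)$. Neither of the next two lemmas assumes $L=o(n)$.

\begin{lem}
 \label{lem:upper}
 Under assumptions~\ref{a:kernel} and \ref{a:true}, if $M=o(n)$, then uniformly in $\theta\in\Theta_n$,
 \[
  \ell_n(\theta)\le\ell_n^0+G_n-\frac n4\|f_\theta-f_0\|_1^2+o(n).
 \]
\end{lem}

\begin{lem}
 \label{lem:lower}
 Under assumptions~\ref{a:kernel}--\ref{a:approx}, if $M=o(n)$ and $L\to\infty$,
 then for each $\epsilon>0$ there is $C_\epsilon<\infty$ such that
 $\ell_n^*\ge\ell_n^0+G_n-4\epsilon n-C_\epsilon L$ for large $n$.
\end{lem}

If $L=o(n)$, the two lemmas give (\ref{eq:value}).
Lemma~\ref{lem:upper} at $\theta=\hat\theta_n$ then gives $n\|f_{\hat\theta_n}-f_0\|_1^2=o(n)$.
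Hence theorem~\ref{thm:main} follows from these lemmas.

\subsection{Proof of lemma~\ref{lem:upper}}
\label{sec:upper}

\subsubsection{Step 1 : Properties of the sample}

Let $c$ be the Cauchy density. By assumption~\ref{a:true}, $\log c$ is $P_0$-integrable.
Since $E_0[\log_+(c/f_0)]\le1$ and $f_0\le u_0$, so is $\log f_0$.
Take continuous densities $p_j$ with compact support and $p_j\to f_0$ almost everywhere.
Fatou's lemma gives $\limsup_jD((1-\eta)p_j+\eta c)\le-\log(1-\eta)$.
Hence there is a sequence $\mathcal R$ of bounded positive densities $r$, each with $\log r$ uniformly continuous,
along which $D(r)\to0$.
Let $\mathcal P$ be the countable family consisting of $f_0$, the members of $\mathcal R$,
and a minimizing sequence of mixtures with finite $D$ for each finite $D_K$.

Define
\[
 \Delta_i\equiv\min\Bigl\{\frac1n,\ \min_{j\le n,\,j\ne i}|x_i-x_j|\Bigr\},\qquad 1\le i\le n.
\]

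\begin{lem}
 \label{lem:sample}
 Under assumptions~\ref{a:kernel} and \ref{a:true}, the following hold with probability one.
 \begin{enumerate}
  \item[(a)] $n^{-1}\sum_i\log p(x_i)\to E_0[\log p]$ for all $p\in\mathcal P$.
   For every sequence $A_n\to\infty$, $\sum_{i:|x_i|>A_n}\log(1+|x_i|)=o(n)$.
  \item[(b)] For every sequence $k_n=o(n)$, $P_n(J)-P_0(J)\to0$ uniformly over the unions $J$ of at most $k_n$ intervals.
  \item[(c)] $n^{-1}\sum_i(n\Delta_i)^{-1/5}\le C$ for large $n$.
 \end{enumerate}
\end{lem}

\Proof
For (a), apply the strong law to the functions $\log p$ and $\log(1+|x|)1\{|x|>j\}$, $j=1,2,\dots$.

Part (b) is familiar from the theory of data-dependent histograms \citep{LN1996}.
The unions of at most $k$ intervals have Vapnik--Chervonenkis dimension $2k$. Hence, for $n>4k$,
\[
 \prob\Bigl(\sup_J|P_n(J)-P_0(J)|>\epsilon\Bigr)\le8\Bigl(\frac{en}{2k}\Bigr)^{2k}e^{-n\epsilon^2/32}
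\]
by \citet[Theorems 12.5 and 13.3]{DGL1996}.
This is summable for $k=\lceil\eta n\rceil$ with a small $\eta=\eta(\epsilon)>0$.
Apply the Borel--Cantelli lemma for each rational $\epsilon>0$.

For (c), transform the sample by its distribution function, which has Lipschitz constant $u_0$.
If $Y_0,\dots,Y_n$ are the spacings of the resulting uniform sample, then
\[
 \sum_i(n\Delta_i)^{-1/5}\le n+2u_0^{1/5}\sum_j(nY_j)^{-1/5}.
\]
With independent standard exponential variables $Z_0,\dots,Z_n$,
the variable $n^{-1}\sum_j(nY_j)^{-1/5}$ is distributed as
$(n^{-1}\sum_jZ_j)^{1/5}\cdot n^{-1}\sum_jZ_j^{-1/5}$.
Both $Z_j$ and $Z_j^{-1/5}$ have mean less than $2$ and a finite fourth moment.
So each of the two averages exceeds $2$ with probability $O(n^{-2})$, and the Borel--Cantelli lemma applies.
\qed

\subsubsection{Step 2 : Separating one observation for each component}

\citet{T2006,T2009} uses the fact that an extremely narrow component can be large at only one observation.
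We need a version of this idea for components of every width.
For $\theta\in\Theta^M$, let $i(m)$ be the index of an observation nearest to $\mu_m$. Define
\[
 \lambda_i\equiv\max\Bigl(\{1\}\cup\Bigl\{\frac1{n\sigma_m}\Bigm| i(m)=i\Bigr\}\Bigr),\qquad
 S_n(\theta)\equiv\sum_{m=1}^M\log_+\frac1{n\sigma_m},
\]
so that $\sum_i\log\lambda_i\le S_n(\theta)$. Note that
\begin{equation}
 |x_i-\mu_m|\ge\tfrac12|x_i-x_{i(m)}|\ge\tfrac12\Delta_i\qquad(i\ne i(m)).
 \label{eq:nearest}
\end{equation}
For an even function $q\ge0$ that is nonincreasing on $[0,\infty)$, put
\[
 q_\theta(x)\equiv\sum_m\frac{\alpha_m}{\sigma_m}\,q\Bigl(\frac{x-\mu_m}{\sigma_m}\Bigr),\qquad
 N(q)\equiv q(0)+2\int q .
\]

\begin{lem}
 \label{lem:riemann}
 There is a constant $C_1$ such that, for large $n$, for all $M$, all $\theta\in\Theta^M$ and all such $q$,
 \[
  \sum_{i=1}^n\log\Bigl(1+\frac{q_\theta(x_i)}{\lambda_i}\Bigr)\le C_1nN(q)^{1/6}.
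 \]
 The same holds if the weights have a sum less than one.
\end{lem}

\Proof
Fix $m$. For $i\ne i(m)$, take the open interval of length $\Delta_i/2$ that starts at $x_i$ and points towards $\mu_m$.
These intervals are disjoint, and by (\ref{eq:nearest}) each lies between $x_i$ and $\mu_m$.
The monotonicity of $q$ gives
\[
 \sum_{i\ne i(m)}\frac{\Delta_i}{\sigma_m}\,q\Bigl(\frac{x_i-\mu_m}{\sigma_m}\Bigr)\le2\int q .
\]
For $i=i(m)$ we have $\Delta_i/(\sigma_m\lambda_i)\le1$.
Multiplying by $\alpha_m$ and summing, we see that $y_i=q_\theta(x_i)/\lambda_i$ satisfies $\sum_i\Delta_iy_i\le N(q)$.
By $\log(1+y)\le6y^{1/6}$ and H\"older's inequality,
\[
 \frac1n\sum_i\log(1+y_i)
 \le6\Bigl(\sum_i\Delta_iy_i\Bigr)^{1/6}\Bigl(\frac1n\sum_i(n\Delta_i)^{-1/5}\Bigr)^{5/6}.
\]
Now use lemma~\ref{lem:sample}(c).
\qed

Taking $q=g$, we obtain for every $I\subset\{1,\dots,n\}$
\begin{equation}
 \sum_{i\in I}\log f_\theta(x_i)\le\sum_{i\in I}\log\lambda_i+Cn.
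 \label{eq:crude}
\end{equation}
We shall also use $g^R\equiv\min\{g,g(R)\}$ for $R>0$.
This function dominates the kernels outside $[-R,R]$ and satisfies
\begin{equation}
 N(g^R)\le C(1+R)^{1-\beta}.
 \label{eq:tail}
\end{equation}

\subsubsection{Step 3 : Bounding the unconstrained likelihood}

\begin{lem}
 \label{lem:key}
 If $M=o(n)$, then uniformly in $\theta\in\Theta^M$,
 \[
  \ell_n(\theta)\le\ell_n^0+S_n(\theta)-\frac n4\|f_\theta-f_0\|_1^2+o(n).
 \]
\end{lem}

\Proof
Fix $0<\epsilon<1$. First choose $T$ with $C_1N(g/T)^{1/6}\le\epsilon$. Next choose $A\ge1$ with
\[
 \int_{|x|>A}\{2+\log(T+1)+|\log f_0|\}f_0\le\epsilon ,
\]
and put $\delta=\epsilon^2/(2A)$. Then choose $R$ with $C_1N(g^R/\delta)^{1/6}\le\epsilon$.

Each kernel is Riemann integrable on $[-R,R]$.
So there is a step function $\psi_m\ge0$, depending only on the kernel $\varphi_m$ and vanishing outside $[-R,R]$, such that
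$\varphi_m\le\psi_m+g^R$ everywhere and $\int(\psi_m-\varphi_m)_+\le\epsilon^2$. Define
\[
 H_\theta(x)\equiv\delta+\min\Bigl\{T,\ \sum_m\frac{\alpha_m}{\sigma_m}\psi_m\Bigl(\frac{x-\mu_m}{\sigma_m}\Bigr)\Bigr\}.
\]
Since $y\le\min\{y,T\}(1+y/T)$ for $y\ge0$, and $\lambda_i\ge1$, we have
\[
 \frac{f_\theta(x_i)}{\lambda_i}\le H_\theta(x_i)
 \Bigl(1+\frac{g^R_\theta(x_i)}{\delta\lambda_i}\Bigr)\Bigl(1+\frac{g_\theta(x_i)}{T\lambda_i}\Bigr).
\]
Lemma~\ref{lem:riemann} therefore gives
\begin{equation}
 \ell_n(\theta)\le S_n(\theta)+\sum_i\log H_\theta(x_i)+2\epsilon n.
 \label{eq:step}
\end{equation}
The function $\log H_\theta$ takes values in $[\log\delta,\log(T+1)]$.
Each set $\{\log H_\theta>t\}$ is a union of $O(M)$ intervals, uniformly in $\theta$ and $t$.
Integrating lemma~\ref{lem:sample}(b) over $t$, we get
$\sum_i\log H_\theta(x_i)=nE_0[\log H_\theta]+o(n)$ uniformly in $\theta$.

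We have $\int_{-A}^A(H_\theta-f_\theta)_+\le2\epsilon^2$.
By $\log y\le2(\sqrt y-1)$, the choice of $A$ and the Cauchy--Schwarz inequality,
\begin{align*}
 E_0[\log(H_\theta/f_0)]
 &\le2\int_{-A}^A\sqrt{H_\theta f_0}-2+\epsilon
 \le2\int\sqrt{f_\theta f_0}-2+4\epsilon\\
 &=-\int\bigl(\sqrt{f_\theta}-\sqrt{f_0}\bigr)^2+4\epsilon
 \le-\frac14\|f_\theta-f_0\|_1^2+4\epsilon .
\end{align*}
Insert this in (\ref{eq:step}) and use $\ell_n^0=nE_0[\log f_0]+o(n)$.
The lemma follows because $\epsilon$ was arbitrary.
\qed

\subsubsection{Step 4 : Bounding the likelihood by the total width}

Let $W=W(\theta)\equiv\sum_m\sigma_m$. The next lemma shows that a small total width is costly.

\begin{lem}
 \label{lem:width}
 If $M=o(n)$, then for large $n$ and all $\theta\in\Theta^M$,
 \[
  \ell_n(\theta)\le S_n(\theta)+Cn-\frac{\beta-1}2\,n\log_+\frac1W .
 \]
\end{lem}

\Proof
Put $R=1/(8u_0W)$ and $J=\bigcup_m[\mu_m-R\sigma_m,\mu_m+R\sigma_m]$.
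Then $P_0(J)\le1/4$, and by lemma~\ref{lem:sample}(b) at least $n/2$ observations lie outside $J$.
Let $\kappa=\min\{1,W\}^{\beta-1}$. By (\ref{eq:tail}), $N(g^R/\kappa)\le C$. For $x_i\notin J$,
\[
 \log f_\theta(x_i)\le\log\lambda_i+\log\kappa+\log\Bigl(1+\frac{g^R_\theta(x_i)}{\kappa\lambda_i}\Bigr).
\]
Sum this by lemma~\ref{lem:riemann}, and use (\ref{eq:crude}) for the observations in $J$.
\qed

The constraint on the ratios is used only in the following lemma.
Its core is a form of the reverse inequality between the arithmetic and geometric means due to \citet{S1960}.

\begin{lem}
 \label{lem:specht}
 If $M\le n$ and $\theta\in\Theta_n$, then $S_n(\theta)\le G_n+M+M\log_+(1/W)$.
\end{lem}

\Proof
Let $\bar\sigma=W/M$. From $1/(n\sigma_m)\le W^{-1}\bar\sigma/\sigma_m$ and $\log_+y\le\log y+1/y$ we get
\[
 S_n(\theta)\le M\log_+(1/W)+M+\sum_m\log(\bar\sigma/\sigma_m).
\]
Write $\sigma_m=\smax e^{-L(1-t_m)}$ with $0\le t_m\le1$, and let $t$ be the average of the $t_m$.
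By convexity $\sigma_m/\smax\le t_m+e^{-L}$. Hence
\[
 \frac1M\sum_m\log(\bar\sigma/\sigma_m)\le\log(t+e^{-L})+L-Lt\le L-\log L,
\]
where the last step uses $\log\{L(t+e^{-L})\}\le Lt+Le^{-L}-1\le Lt$.
\qed

\subsubsection{Step 5 : Combining the bounds}

For large $n$ we have $M\le(\beta-1)n/4$, and lemmas~\ref{lem:width} and \ref{lem:specht} give
\[
 \ell_n(\theta)\le G_n+Cn-\frac{\beta-1}4\,n\log_+\frac1W,\qquad\theta\in\Theta_n .
\]
Since $\ell_n^0/n$ converges, there is a constant $w_0>0$ such that $W\le w_0$ implies $\ell_n(\theta)\le\ell_n^0+G_n-n$.
This gives the required bound, because $\|f_\theta-f_0\|_1\le2$.
If $W>w_0$, then $S_n(\theta)\le G_n+CM$ by lemma~\ref{lem:specht}, and the bound follows from lemma~\ref{lem:key}.
Lemma~\ref{lem:upper} is proved.

\subsection{Proof of lemma~\ref{lem:lower}}
\label{sec:lower}

\subsubsection{Step 1 : Placing the spare components on observations}

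\begin{lem}
 \label{lem:spikes}
 Let $M<n$ and $s\ge1/n$. Let $p$ be a mixture of $K$ of the $M$ components,
 with total weight in $(0,1]$ and with scales in $[bs,s]$.
 Then for every $B\subset\{1,\dots,n\}$ with $|B|=M-K$,
 \[
  \ell_n^*\ge\sum_{i\notin B}\log p(x_i)+(M-K)L-M\log(ns)-CM.
 \]
\end{lem}

\Proof
We may normalize $p$, since this only increases it.
Choose $c_0\in(0,1]$ and points $z_\varphi$ with $\varphi(z_\varphi)\ge c_0$ for $\varphi\in\Phi$.
Assign one unused component to each $i\in B$.
If its kernel is $\varphi$, give it the weight $1/n$, the scale $bs$ and the location $x_i-bsz_\varphi$.
Multiply the weights of $p$ by $1-|B|/n$.
The resulting parameter belongs to $\Theta_n$.
Its density at $x_i$ is at least $c_0/(nbs)$ for $i\in B$, and at least $(1-|B|/n)p(x_i)$ for $i\notin B$.
Finally, $(n-|B|)\log(1-|B|/n)\ge-|B|$ and $\log(ns)\ge0$.
\qed

\subsubsection{Step 2 : Choosing the remaining components}

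In lemma~\ref{lem:spikes}, each component used for $p$ costs $L$.
On the other hand, with $K$ components we can take $s$ of order roughly $1/K$, which gains $M\log K$.
This suggests taking $K$ of order $M/L$ when this ratio is large.
Fix $\epsilon>0$ and put $\rho=\exp(\epsilon n/M)$, so that $\rho\to\infty$.
We shall use $M\log(n/M)=o(n)$. For each $n$ one of two cases occurs.

\smallskip
\noindent{\it Case 1: $M/L\le\rho^2$.}
By assumption~\ref{a:approx} and the monotonicity of $D_K$, there are a fixed $K$, with $K\le M$ for large $n$,
and a fixed mixture $p\in\mathcal P$ of the first $K$ components with $D(p)<\epsilon$.
Let $s$ be its largest scale. Since $b\to0$, lemma~\ref{lem:spikes} applies for large $n$.
As $p$ is bounded and $|B|=o(n)$, we have $\sum_{i\notin B}\log p(x_i)\ge\ell_n^0-\epsilon n-o(n)$. Also
\[
 M\log(ns)=M\log L+M\log(M/L)+M\log(ns/M)\le M\log L+2\epsilon n+o(n).
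\]
Hence $\ell_n^*\ge\ell_n^0+G_n-3\epsilon n-KL-o(n)$.

\smallskip
\noindent{\it Case 2: $M/L>\rho^2$.}
Fix $r\in\mathcal R$ with $D(r)<\epsilon$, and put
\[
 k=\lceil M/L\rceil,\qquad K=2k+1,\qquad A=\sqrt\rho,\qquad s=\rho/k,\qquad h=2A/k .
\]
Then $1/n\le s\le1/\rho$, $h/s=2/\sqrt\rho\to0$ and $K\le5M/L$.
Since $L\to\infty$ and $\Phi$ is finite, some $K$ of the $M$ components have the same kernel $\varphi$. Define
\[
 p(x)=\sum_{|j|\le k}\frac{\pi_j}s\,\varphi\Bigl(\frac{x-jh}s\Bigr),\qquad \pi_j=\int_{jh}^{(j+1)h}r .
\]
Fix $R$ such that every kernel has mass greater than $e^{-\epsilon}$ on $[-R,R]$.
If $|x|\le A$ and $|x-jh|\le Rs$, then $|j|\le k$ for large $n$,
and $\pi_j\ge(1-o(1))hr(x)$ by the uniform continuity of $\log r$.
The sum of $(h/s)\varphi((x-jh)/s)$ over these $j$ differs by $O(h/s)$ from a Riemann sum
for $\int_{-R}^R\varphi$ with mesh $h/s$.
These estimates are uniform in $x$, and so $p\ge e^{-\epsilon}r$ on $[-A,A]$ for large $n$.

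By lemma~\ref{lem:sample}(a), the number of observations outside $[-A,A]$ is $o(n)/\log A=o(M)$.
We can therefore choose $B$ of size $M-K$ containing all their indices. Since $r$ is bounded,
$\sum_{i\notin B}\log p(x_i)\ge\ell_n^0-2\epsilon n-o(n)$.
Moreover $KL\le5M=o(n)$ and
\[
 M\log(ns)\le M\log(n\rho L/M)=M\log L+\epsilon n+o(n).
\]
Lemma~\ref{lem:spikes} gives $\ell_n^*\ge\ell_n^0+G_n-3\epsilon n-o(n)$.

\smallskip
The two cases prove lemma~\ref{lem:lower}, and with it theorem~\ref{thm:main}.

\subsection{From densities to parameters}
\label{sec:L1}

The second and third parts of the next lemma are a standard compactness argument.

\begin{lem}
 \label{lem:L1}
 Suppose that assumptions~\ref{a:kernel} and \ref{a:true} hold and $\|f_{\theta_n}-f_0\|_1\to0$.
 Let $\scrk_n$ be a set of components of $\theta_n$.
 \begin{enumerate}
  \item[(a)] If $\sum_{m\in\scrk_n}\sigma_m\to0$, then $\sum_{m\in\scrk_n}\alpha_m\to0$.
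   There is a constant $w\in(0,1]$ such that $W(\theta_n)\ge2w$ for large $n$.
  \item[(b)] If $|\scrk_n|\le K$ for a fixed $K$ and $\sum_{m\in\scrk_n}\alpha_m\to1$, then every subsequence of $Q(\theta_n)$
   has a further subsequence converging weakly to an element of $\mathcal Q_0$ with at most $K$ atoms.
  \item[(c)] If $\theta_n,\theta_0\in\Theta^M$ for a fixed $M$, and $f_0=f_{\theta_0}$ cannot be represented by $M-1$ of the components,
   then $\dist(\theta_n,\Theta(\theta_0))\to0$.
 \end{enumerate}
\end{lem}

\Proof
Choose $R$ such that every kernel has mass at least $1/2$ on $[-R,R]$.
Integration of $f_{\theta_n}$ over $\bigcup_{m\in\scrk_n}[\mu_m-R\sigma_m,\mu_m+R\sigma_m]$ gives
\[
 \frac12\sum_{m\in\scrk_n}\alpha_m\le2Ru_0\sum_{m\in\scrk_n}\sigma_m+\|f_{\theta_n}-f_0\|_1 .
\]
This proves the first claim of (a). The second follows on taking all components.

For (b), list the components in $\scrk_n$ and pass to a subsequence along which their number and kernels are constant,
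their weights converge, and their locations and scales converge in $[-\infty,\infty]\times[0,\infty]$.
Call a component proper if its limit lies in $\real\times(0,\infty)$.
The density of a proper component converges almost everywhere to the density with the limiting parameters.
The other densities tend to zero almost everywhere, since
\begin{equation}
 f_m(x;\mu,\sigma)\le\frac{v\sigma^{\beta-1}}{(\sigma+|x-\mu|)^\beta}\le\frac v{\sigma+|x-\mu|}.
 \label{eq:envelope}
\end{equation}
The part of the mixture indexed by $\scrk_n$ tends to $f_0$ in $L^1$.
Thus $f_0$ is the weighted sum of the limits of the proper components.
By integration their limiting weights sum to one, which proves (b).
In (c), take for $\scrk_n$ all $M$ components. They must all be proper, so that the subsequence converges to a point of $\Theta(\theta_0)$.
\qed

\subsection{Proof of theorem~\ref{thm:converse}}

Suppose that, on our sample path, $\theta=\hat\theta_n$ exists for large $n$ and $\|f_\theta-f_0\|_1\to0$.

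\smallskip
\noindent{\it Case (i).}
Pass to a subsequence on which $M/n$ is bounded away from zero.
We must have $M<n$, since otherwise we could put a component on each observation and let a common scale tend to zero.
Let $\scrk=\{m\mid\sigma_m<1/(nL)\}$.
Let $\omega$ be the total weight of $\scrk$ and $f_\scrk$ the corresponding part of $f_\theta$.
The scales in $\scrk$ sum to at most $1/L$, and so $\omega\to0$ by lemma~\ref{lem:L1}(a).

Put $B=\{i\mid f_\scrk(x_i)>f_\theta(x_i)/2\}$.
The density $(f_\theta+f_\scrk)/(1+\omega)$ also has its parameter in $\Theta_n$.
Comparing its likelihood with that of $f_\theta$ gives $|B|\log(3/2)\le n\omega+1$. Hence $|B|=o(n)$.
(Here $\ell_n(\theta)>-\infty$, by lemma~\ref{lem:lower} applied with $\lceil\sqrt n\rceil$ components.)
Every scale satisfies $n\sigma_m\ge nbW/M\ge bw$, so that (\ref{eq:crude}) gives
\[
 \sum_{i\in B}\log f_\theta(x_i)\le|B|\{L+\log(1/w)\}+Cn .
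\]
For $i\notin B$ we have $f_\theta(x_i)\le2(f_\theta-f_\scrk)(x_i)$.
Applying (\ref{eq:crude}) to the mixture $f_\theta-f_\scrk$, for which all $\lambda_i\le L$, we get
$\sum_{i\notin B}\log f_\theta(x_i)\le n\log L+Cn$.
Therefore $\ell_n^*\le\eta_nnL$ for some $\eta_n\to0$, and we may assume $\eta_n\ge1/L+1/n$.

Now let $M'=\lceil n\sqrt{\eta_n}\rceil$. Then $M'\to\infty$, $M'=o(n)$ and $M'\le M$ for large $n$.
Assumption~\ref{a:approx} holds for $M'$, and lemma~\ref{lem:lower} with $M'$ components and $\epsilon=1$ gives
\[
 \ell_n^*\ge\tfrac12M'L-O(n+L)\ge nL\bigl\{\tfrac12\sqrt{\eta_n}-O(\eta_n)\bigr\}.
\]
This contradicts $\ell_n^*\le\eta_nnL$.

\smallskip
\noindent{\it Case (ii).}
Choose $p\in\mathcal P$ consisting of the first component alone, and a subsequence, such that $\liminf L/n>D(p)$.
Let $k$ be the number of scales of $\theta$ that are at least $1/n$.
The other scales sum to at most $M/n\to0$.
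By lemma~\ref{lem:L1}(a) and (b), $k\smax\ge w$ and $k\ge2$ for large $n$.
Since $M\log k\le M+(k-2)M$ and $M\le L-\log n$,
\[
 S_n(\theta)\le(M-k)\{L-\log n+\log(k/w)\}\le(M-2)(L-\log n)+CM.
\]
Lemma~\ref{lem:key} now gives $\ell_n^*\le\ell_n^0+(M-2)L-M\log n+o(n)$.
Lemma~\ref{lem:spikes} with $K=1$ gives $\ell_n^*\ge\ell_n^0-nD(p)+(M-1)L-M\log n-o(n)$.
Hence $L\le nD(p)+o(n)$, a contradiction.
\qed

\subsection{Proof of theorem~\ref{thm:param}}

An error of order $o(n)$ is too large for this theorem.
We obtain a smaller error by comparing the MLE with a parameter
whose spare components sit, as far as possible, on the same observations.

\subsubsection{Step 1 : Further properties of the sample}

Put $\nu=7+3/(\beta-1)$. Fix $\gamma>\nu+1$ with $\gamma(\beta-1)>\nu\beta+\nu+1$.
Call a component \emph{narrow} if $\sigma_m<n^{-\gamma}$, and
\emph{moderate} if $n^{-\gamma}\le\sigma_m\le n^\gamma$ and $|\mu_m|\le n^\gamma$.
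Part (b) below is a bracketing bound. It uses the device of averaging with the true density, as in \citet{P1988}.

\begin{lem}
 \label{lem:sample2}
 Under the assumptions of theorem~\ref{thm:param}, the following hold almost surely for all large $n$.
 \begin{enumerate}
  \item[(a)] $|x_i|\le n^\nu$, $f_0(x_i)\ge n^{-\nu}$ and $\Delta_i\ge n^{-\nu}$ for all $i\le n$.
   For the normal kernel, $|x_i|\le C\sqrt{\log n}$ for all $i\le n$.
  \item[(b)] For all $1\le K\le n$ and all mixtures $p$ of at most $K$ moderate components, with total weight at most one,
   \[
    \sum_{i=1}^n\log\frac{p(x_i)+f_0(x_i)}{2f_0(x_i)}\le CK\log n .
   \]
 \end{enumerate}
\end{lem}

\Proof
Let $A=n^{3/(\beta-1)}$. Then $P_0(|x|>A)\le Cn^{-3}$ and $P_0(|x|\le A,\ f_0(x)<n^{-\nu})\le2n^{-7}$.
In the normal case, $P_0(|x|>C\sqrt{\log n})\le n^{-3}$ for a suitable $C$.
The Borel--Cantelli lemma gives the claims on $x_i$ and $f_0(x_i)$.
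Lemma~\ref{lem:sample}(c) gives $\Delta_i\ge n^{-6}/C$. This proves (a).

For (b), let $0<\eta<1/2$, and let $V(z)$ be the variation of $\varphi\in\Phi$ on $(-\infty,z]$. Define
\[
 \varphi^\eta(z')=
 \begin{cases}
  \varphi(z')+V(z'+\sqrt\eta)-V(z'-\sqrt\eta),&1+|z'|\le\eta^{-1/2},\\
  2^\beta g(z'),&\text{otherwise}.
 \end{cases}
\]
Then $\varphi(z)\le\varphi^\eta(z')$ whenever $|z-z'|\le\eta(1+|z'|)$, and
$\int\varphi^\eta\le1+C\sqrt\eta+C\eta^{(\beta-1)/2}$.
Take for $\eta$ a fixed negative power of $n$ that makes this bound at most $1+1/n$.
If $|\mu-\mu'|\le\eta n^{-\gamma}$ and $n^{-\gamma}\le\sigma'\le\sigma\le(1+\eta)\sigma'$, then
\[
 \frac1\sigma\varphi\Bigl(\frac{x-\mu}\sigma\Bigr)\le\frac1{\sigma'}\varphi^\eta\Bigl(\frac{x-\mu'}{\sigma'}\Bigr)
 \quad\text{for all }x .
\]
A grid of at most $n^C$ points $(\mu',\sigma')$ suffices for all moderate components.
Round the weights up to multiples of $n^{-2}$.
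It follows that each $p$ is dominated by one of at most $n^{C_2K}$ nonrandom functions $u$ with $\int u\le(1+1/n)^2$,
where $C_2$ is a constant.
For each $u$, the product $\prod_i\{(u+f_0)/(2f_0)\}(x_i)$ has expectation at most $e^2$.
By Markov's inequality, the probability that one of these products exceeds $n^{(C_2+2)K}$ is at most $e^2n^{-2K}$.
This is summable over $K\ge1$ and $n\ge2$.
\qed

\subsubsection{Step 2 : Exchanging the components that are not narrow}

Let $\theta=\hat\theta_n$. By theorem~\ref{thm:main}, $\|f_\theta-f_0\|_1\to0$. Define
\[
 B=\{i(m)\mid m\text{ is narrow}\},\qquad k=M-|B|,\qquad\hat s=\min\{\smax,1\}.
\]
At most $k$ components are not narrow.
By lemma~\ref{lem:L1}(a), the total weight $\omega$ of the narrow components tends to zero, and for large $n$
\begin{equation}
 k\ge1,\qquad k\hat s\ge w.
 \label{eq:ks}
\end{equation}

\begin{lem}
 \label{lem:exchange}
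 Let $p'$ be a mixture density formed from $K'$ of the $M$ components, with scales in $[bs,s]$, where $s\ge1/n$.
 Suppose that $p'(x_i)\ge(1-1/n)f_0(x_i)$ for all $i\le n$. Then, for large $n$,
 \[
  M\log(\hat s/s)+k(L-C\log n)\le K'(L+C\log n)+CM.
 \]
\end{lem}

\Proof
By (\ref{eq:nearest}), (\ref{eq:envelope}), lemma~\ref{lem:sample2}(a) and the choice of $\gamma$, the inequality
\[
 f_m(x_i;\mu_m,\sigma_m)\le n^{-\nu-1}\le f_0(x_i)/n
\]
holds if $m$ is narrow and $i\ne i(m)$. It also holds for all $i$ if $m$ is neither narrow nor moderate.

Write the moderate part of $f_\theta$ as $(1-\omega)p$, so that $p$ has total weight at most one.
For $i\notin B$, the inequalities $\omega\le1/2$ and $y\le\{(1+y)/2\}^2$ give
\[
 \frac{f_\theta(x_i)}{f_0(x_i)}\le(1-\omega)\Bigl(\frac{p(x_i)}{f_0(x_i)}+\frac2n\Bigr)
 \le(1-\omega)\Bigl(1+\frac2n\Bigr)^2\Bigl(\frac{p(x_i)+f_0(x_i)}{2f_0(x_i)}\Bigr)^2 .
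\]
Each summand in lemma~\ref{lem:sample2}(b) is at least $-\log2$,
so that omitting the indices in $B$ increases that sum by at most $M\log2$.
Since $|B|\le n/2$, we obtain
\begin{equation}
 \sum_{i\notin B}\log\frac{f_\theta(x_i)}{f_0(x_i)}\le-\frac{n\omega}2+C(M+k\log n).
 \label{eq:offB}
\end{equation}

For $i\in B$, let $\omega_i$ be the total weight of the narrow components with $i(m)=i$. Then $\sum_{i\in B}\omega_i=\omega$.
These components have scales at least $b\hat s$, and every other component density is at most $vn^\gamma$ at $x_i$.
Since $L/\log n\to\infty$,
\[
 f_\theta(x_i)\le\frac{v\omega_i}{b\hat s}+vn^\gamma\le\frac v{nb\hat s}(1+n\omega_i).
\]
By $\log(1+y)\le1+y/2$,
\begin{equation}
 \sum_{i\in B}\log f_\theta(x_i)\le(M-k)\{L-\log(n\hat s)\}+\frac{n\omega}2+CM.
 \label{eq:onB}
\end{equation}
Adding (\ref{eq:offB}) and (\ref{eq:onB}) and using $\hat s\le1$, we get
\[
 \ell_n^*\le\sum_{i\notin B}\log f_0(x_i)+(M-k)L-M\log(n\hat s)+C(M+k\log n).
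\]

Form a set $B'$ of size $M-K'$ by adding indices to $B$ or deleting indices from it.
At most $k+K'$ indices change, and $|\log f_0(x_i)|\le\nu\log n$.
Lemma~\ref{lem:spikes} with $p'$ and $B'$ therefore gives
\[
 \ell_n^*\ge\sum_{i\notin B}\log f_0(x_i)+(M-K')L-M\log(ns)-C\{M+(k+K')\log n\}.
\]
The lemma follows from the last two inequalities.
\qed

\subsubsection{Step 3 : Consistency of the mixing distribution}

Take $p'=f_0$ and $K'=M_0$ in lemma~\ref{lem:exchange}, with $s$ the largest true scale.
Using (\ref{eq:ks}) and dividing by $L$, we obtain
\[
 (1-o(1))\,k\le M_0+o(1)+\frac ML(\log k+C).
\]
If $M=O(L)$, then $k$ is bounded.
Lemma~\ref{lem:L1}(b), applied to the components that are not narrow, proves (i).

If $M=o(L)$, the same inequality shows that the integer $k$ is at most $M_0$ for large $n$.
Hence at most $M_0$ scales are at least $1/n$.
The components with such scales have total weight tending to one, by lemma~\ref{lem:L1}(a).
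If their number were less than $M_0$ infinitely often,
lemma~\ref{lem:L1}(b) would give an element of $\mathcal Q_0$ with fewer than $M_0$ atoms. This proves (ii).

\subsubsection{Step 4 : Collapse of the scales}

If lemma~\ref{lem:exchange} applies with $K'=O(M/L)$ and $s\to0$, then $\log(\hat s/s)\le C$.
Hence $\smax=\hat s=O(s)$ for large $n$.
It remains to construct $p'$. Note that $K'=O(M/L)$ implies $K'\le M$ for large $n$.

For (iii), divide the support of each true component into $\lceil M/L\rceil$ equal intervals,
and divide its weight equally among the uniform densities on them.
This gives $p'\ge f_0$ with $K'=M_0\lceil M/L\rceil$.
The ratios of the scales are unchanged, and the largest scale $s$ is of exact order $L/M$, so that $s\ge1/n$.

For (iv), put $s=L\log n/M$ and $h=s/\sqrt{\log n}$. Then $1/n\le s\to0$.
Let $\phi_t$ be the centered normal density with standard deviation $t$.
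By Poisson's summation formula, uniformly in $y\in\real$ and $t\ge s/2$,
\begin{equation}
 \Bigl|h\sum_{j\in\mathbb Z}\phi_t(jh-y)-1\Bigr|\le2\sum_{l\ge1}e^{-2\pi^2l^2t^2/h^2}=O(n^{-4}).
 \label{eq:poisson}
\end{equation}
Consider a true component with parameters $(\mu,\sigma)$.
Put $\tau=(\sigma^2-s^2)^{1/2}$ and $t=s\tau/\sigma$, so that $s/2\le t\le s$ for large $n$.
With $y_x=(\tau^2x+s^2\mu)/\sigma^2$ we have
\[
 \phi_\tau(y-\mu)\,\phi_s(x-y)=\phi_\sigma(x-\mu)\,\phi_t(y-y_x).
\]
By lemma~\ref{lem:sample2}(a) there is a constant $C_3$ with $|y_{x_i}|\le(C_3-1)\sqrt{\log n}$ for all $i$ and all true components.
Let $\mathcal J=\{j\mid|jh|\le C_3\sqrt{\log n}\}$.
Since $t\to0$ and $h\to0$, the terms with $j\notin\mathcal J$ contribute $O(n^{-4})$ to (\ref{eq:poisson}) at $y=y_{x_i}$. Thus
\[
 \sum_{j\in\mathcal J}h\phi_\tau(jh-\mu)\,\phi_s(x_i-jh)\ge(1-O(n^{-4}))\,\phi_\sigma(x_i-\mu).
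\]
By (\ref{eq:poisson}), the coefficients $h\phi_\tau(jh-\mu)$ have a sum of at most $1+O(n^{-4})$.
Average over the true components with their weights and normalize.
We obtain a mixture $p'$ of the densities $\phi_s(x-jh)$, $j\in\mathcal J$,
with $p'(x_i)\ge(1-1/n)f_0(x_i)$ for all $i$.
It has $K'=|\mathcal J|=O(\log n/s)=O(M/L)$ components.
This proves (iv), and theorem~\ref{thm:param} is established.

\subsection{Proof of corollary~\ref{cor:normal}}

The sufficiency in (i) is theorem~\ref{thm:main}, and the necessity of $M_n=o(n)$ is theorem~\ref{thm:converse}(i).
Suppose that $M_n=o(n)$ and $\limsup L_n/n>0$.
Let $f_0(x)=\{\phi(x-t)+\phi(x+t)\}/2$ with $t>0$.
This is not a normal density, because its characteristic function has zeros.
By the convexity of the Kullback--Leibler divergence, $D_1\le D(\phi)\le t^2/2$.
So theorem~\ref{thm:converse}(ii) applies for small $t$.

In (ii), the likelihood is unbounded if $a\ge1$.
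If $a<1$, apply theorem~\ref{thm:main}, together with theorem~\ref{thm:param}(i) for $a\le d$
and theorem~\ref{thm:param}(iv) for $a>d$.
\qed

\section{Conclusion}
\label{sec:conclusion}

Tanaka's bound $b_n=\exp(-n^d)$ on the ratios of the scales gives a strongly consistent density estimate
with any number $M_n=o(n)$ of components that is large enough to approximate the true density,
and this range of $M_n$ cannot be enlarged.
When the true density is a finite mixture and the kernels have bounded variation,
the mixing distribution is strongly consistent for $M_n=O(n^d)$.
Thus the true number of components need not be known, nor even bounded in advance.
Formula (\ref{eq:value}) also shows that, with a growing number of components,
divergence of the maximized mean log likelihood does not imply inconsistency.

For the normal kernel we have determined the exponent of the threshold for the mixing distribution, but not its exact order.
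Theorem~\ref{thm:param} gives consistency for $M_n=O(L_n)$ and inconsistency for $M_n/(L_n\log n)\to\infty$,
and the range in between is open.
The behavior of the mixing distribution when $M_n\to\infty$ and $L_n=O(\log n)$ is not covered either.
Our proofs use the order of the real line, so that multivariate mixtures would need a different argument.

\end{document}
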